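# A Short Proof of the Oracle Property of Doubly Robust Treatment Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment fusion makes policy learning with many treatments tractable by merging treatments that have the same effect. Its main guarantee, due to Zhu et al. (2025), is an oracle property. If either the weights or the linear outcome model are correctly specified, then the estimator that knows the true groups is a local minimizer of the penalized objective with probability tending to one. We give a short, self-contained proof. One variance identity shows that the oracle estimator is consistent. Local minimality then follows from the triangle inequality for the square root of the loss, with no Taylor expansion, no gradient bound, and no concentration inequality for sums. The proof covers the full theorem, including growing numbers of treatments, groups, and covariates, and it needs a weaker condition on the tuning parameter.

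## 1. Introduction

An individualized treatment rule chooses a treatment from a patient's covariates. Such rules are hard to learn when there are many treatments, because each arm has few patients and different arms treat different populations. Zhu et al. (2025) address both difficulties by reweighting the arms and fitting a linear working model with a penalty on all pairwise differences of coefficients. Their main result, Theorem 3.12, states that the oracle estimator, which pools the arms in each true group, is a local minimizer of this objective with probability tending to one.

The original proof first obtains consistency of the oracle estimator from a concentration bound on the group-level scores. It then expands the loss at an intermediate point and rearranges the linear term into pairwise differences of gradients. Finally, it controls those gradients throughout a neighborhood of the truth, which takes a second concentration bound on the treatment-level scores.

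Our key observation is that the gradients need not be examined. The square root of the loss is a norm of the residual vector, so it is Lipschitz with a constant that does not involve the outcomes. Splitting a true group can therefore lower the loss only at a rate controlled by the size of the oracle residuals. These are no larger, in that norm, than the residuals at the true parameter. The penalty rises at a faster rate.

This leaves one random sum to control, the group-level score, and its variance suffices. The complete proof is in Appendix A and relies on no result of Zhu et al. (2025). In the notation of Section 3, it relaxes their condition

$$
\lambda_n\gg\phi_n+\frac{p\,\phi_n+\sqrt{n\log n}}{K_{\min}} \tag{1}
$$

to $\lambda_n\gg\phi_n+\sqrt{\log n}/K_{\min}$. Appendix B contains supplements that the main proof does not use, including a further relaxation to $\lambda_n\gg\phi_n$.

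### 1.1. Related work

To our knowledge, the original proof is the only earlier proof of this theorem. Our argument draws on three lines of work.

**Concave fusion.** The original proof follows the scheme of Ke et al. (2015) and Ma and Huang (2017). Ma et al. (2022) applied fusion to treatments under a linear outcome model, and Yoshida et al. (2026) prove a related local oracle property for extreme value models. We keep two ideas from this literature: comparing a parameter with its within-group average, and using the flatness of the penalty between separated groups. The identity that centers the score under either model is Lemma A.1 of Zhu et al. (2025), which we reprove.

**First-order conditions.** Another standard route checks optimality conditions at the oracle estimator (Kim et al., 2008; Shen and Huang, 2010; Fan et al., 2014; Shin and Park, 2026). It avoids intermediate points but still needs a bound on the gradient. We use this route only for the refinement in Appendix B.1.

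**Exact penalization.** A constrained minimizer of a Lipschitz function remains a minimizer when the constraint is replaced by a large enough multiple of the distance to the feasible set (Clarke, 1983, Proposition 2.4.3; see also Burke, 1991). Our main step applies the reasoning behind this principle to the root loss. The fact that the slope of the root loss is free of the noise level also underlies the square-root Lasso (Belloni et al., 2011) and its clustered version (Wang et al., 2026). Those papers change the estimator, whereas we take the square root only in the proof. The averaging inequality (8) is standard and appears, for example, in Li and Li (2026).

## 2. Preliminaries

We observe $n$ independent copies $(X_i,A_i,Y_i)$ of $(X,A,Y)$. The covariate vector $X\in\mathbb R^p$ includes an intercept, the treatment $A$ lies in $\mathcal A=\{1,\dots,K\}$, and $Y$ is a real outcome. Write $Y(a)$ for the potential outcomes, $\pi_a(X)=\mathbb P(A=a\mid X)$, and $\mu_a(X)=\mathbb E\{Y(a)\mid X\}$.

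**Assumption 2.1** (Identification). $Y=Y(A)$ and, for every $a$, $Y(a)\perp\!\!\!\perp A\mid X$ and $0<\pi_a(X)<1$.

**Definition 2.2** (Oracle groups). The groups $\mathcal G_1^*,\dots,\mathcal G_M^*$ are the equivalence classes of $\mathcal A$ under the relation $\mu_a(X)=\mu_{a'}(X)$ almost surely.

Set

$$
K_{\min}=\min_b|\mathcal G_b^*|,\qquad N_{\min}=\min_b\#\{i:A_i\in\mathcal G_b^*\},\qquad \phi_n=\frac{\sqrt{pn\log n}}{N_{\min}}.
$$

The distribution of the data and the numbers $K,M,p$ may depend on $n$. The positive constants $C_1,\dots,C_4,\sigma,c$ below do not. We write $x_n\gg y_n$ if $y_n/x_n\to0$, in probability when the ratio is random.

## 3. Methodology

### 3.1. Weighted Treatment Fusion

As in Zhu et al. (2025), a main effect $M_0(X)$ is treated as given, and we put $\tilde Y=Y-M_0(X)$ and $\tilde Y(a)=Y(a)-M_0(X)$. Given weights $\hat w_i$, the objective at $\zeta=(\zeta_1^\top,\dots,\zeta_K^\top)^\top\in\mathbb R^{Kp}$ is $Q_n=L_n+P_n$, where

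$$
L_n(\zeta)=\frac1{2n}\sum_{i=1}^n\hat w_i\big(\tilde Y_i-X_i^\top\zeta_{A_i}\big)^2,\qquad
P_n(\zeta)=\sum_{a<a'}p_{\lambda_n}\big(\|\zeta_a-\zeta_{a'}\|_1\big).
$$

Treatments with equal fitted coefficients are fused. Zhu et al. obtain the weights by calibration. We allow any weights that satisfy Assumptions 3.1 and 3.2, and they may depend on the whole sample.

### 3.2. Doubly Robust Recovery of the Groups

**Theory roadmap.** Section 3.2.1 defines the target and the oracle estimator. Section 3.2.2 gives the rate of that estimator (Theorem 3.6), and Section 3.2.3 states the main result (Theorem 3.8). Remarks 3.5 and 3.9 check that our hypotheses follow from the original ones.

#### 3.2.1. Representation of the Groups

Let $X^\top\zeta_a^*$ be the least squares projection of $\tilde Y(a)$ on $X$, with residual $\varepsilon(a)$. Whether or not the outcome model is linear,

$$
\tilde Y(a)=X^\top\zeta_a^*+\varepsilon(a),\qquad \mathbb E\{X\varepsilon(a)\}=0. \tag{2}
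$$

The vector $\zeta_a^*$ depends on $a$ only through $\mu_a$, so it takes a common value $\beta_b^*$ on $\mathcal G_b^*$. Thus $\zeta^*$ lies in the subspace

$$
\mathcal Z^{\rm or}=\{\zeta:\ \zeta_a=\zeta_{a'}\text{ whenever }a,a'\text{ are in the same group}\}.
$$

The oracle estimator $\hat\zeta^{\rm or}$ minimizes $L_n$ over $\mathcal Z^{\rm or}$. We write $\hat\beta_b$ for its value on $\mathcal G_b^*$.

#### 3.2.2. Consistency of the Oracle Estimator

**Assumption 3.1** (Weights). $\max_i|\hat w_i-w_i^*|=O_{\mathbb P}(n^{-1/2})$, where $w_i^*=w^*(A_i,X_i)\in[C_1,C_2]$ for a nonrandom function $w^*$.

**Assumption 3.2** (Double robustness). Either (i) $w^*(a,X)=1/\pi_a(X)$ for all $a$, or (ii) $\mathbb E\{\varepsilon(a)\mid X\}=0$ for all $a$.

**Assumption 3.3** (Covariates). (i) $n^{-1}\sum_iX_{ij}^2\le C_3$ for all $j$. (ii) With probability tending to one, $N_{\min}\ge1$ and $\sum_{i:A_i\in\mathcal G_b^*}X_iX_i^\top\succeq C_4N_{\min}I$ for all $b$.

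**Assumption 3.4** (Errors). $\mathbb P\{|\varepsilon(a)|>t\}\le2e^{-t^2/(2\sigma^2)}$ for all $a$ and $t>0$.

*Remark 3.5.* These correspond to Assumptions 3.2, 3.3, 3.5, and 3.6 of Zhu et al. (2025). Assumption 3.1 spells out two conventions used in their proofs: the weight error is uniform in $i$, and the limiting weight is a function of treatment and covariates. We require their eigenvalue bound only with high probability. Since $\mathbb E\varepsilon(a)=0$, Assumption 3.4 is their sub-Gaussian condition applied to a coordinate vector. Their proof also applies that condition to data-dependent vectors, which ours does not need.

**Theorem 3.6** (Consistency of $\hat\zeta^{\rm or}$). *Under Assumptions 2.1 and 3.1–3.4, if $K\le n$, then $\|\hat\zeta^{\rm or}-\zeta^*\|_\infty=O_{\mathbb P}(\phi_n)$.*

Appendix B.3 recovers the original version of this bound, which has a fixed constant.

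#### 3.2.3. Oracle Property

**Assumption 3.7** (Penalty and separation). For each $n$, we have $p_{\lambda_n}(0)=0$ and $\lim_{t\downarrow0}p_{\lambda_n}(t)/t=\lambda_n>0$, and $p_{\lambda_n}$ is constant on $[c\lambda_n/2,\infty)$. Moreover, $\|\beta_b^*-\beta_{b'}^*\|_\infty>c\lambda_n$ for all $b\ne b'$.

**Theorem 3.8** (Oracle property). *Under the conditions of Theorem 3.6 and Assumption 3.7, let*

$$
\lambda_n\gg\phi_n+\frac{\sqrt{\log n}}{K_{\min}}. \tag{3}
$$

*Then, with probability tending to one, $\hat\zeta^{\rm or}$ is a strict local minimizer of $Q_n$, and $\hat\zeta_a^{\rm or}=\hat\zeta_{a'}^{\rm or}$ exactly when $a$ and $a'$ are in the same group.*

*Remark 3.9.* This contains Theorem 3.12 of Zhu et al. (2025). Their penalty assumption gives Assumption 3.7 and condition (1), which implies (3). Their $\phi_n$ differs from ours only by a constant factor, and their condition $Kp/n=o(1)$ gives $K\le n$ for large $n$. Taking $\hat\zeta=\hat\zeta^{\rm or}$ on the event of Theorem 3.8 yields their conclusion, a local minimizer with $\mathbb P(\hat\zeta=\hat\zeta^{\rm or})\to1$.

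If one is willing to compute a gradient, the second term in (3) can also be removed.

**Proposition 3.10** (Weaker tuning condition). *Theorem 3.8 remains true with (3) replaced by $\lambda_n\gg\phi_n$.*

*Remark 3.11.* Suppose that $K$ and $p$ are fixed and $N_{\min}$ is of order $n$. Condition (1) then requires the gaps between groups to grow faster than $\sqrt{n\log n}$. Proposition 3.10 requires only that they dominate $\sqrt{(\log n)/n}$.

## 4. Conclusion

The oracle property of weighted treatment fusion rests on a variance identity and the triangle inequality. Double robustness enters once, to center the score. Like the original theorem, our result concerns a local minimizer. It does not assert that this minimizer is global or that a particular algorithm finds it.

## A. Proof

### A.1. Lemma A.1

Let $\varepsilon_i=\tilde Y_i-X_i^\top\zeta_{A_i}^*=\varepsilon_i(A_i)$ and $m=\max_i|\varepsilon_i|$. Since $m\le\max_{i,a}|\varepsilon_i(a)|$ and $K\le n$, Assumption 3.4 gives

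$$
\mathbb Em^2\le\int_0^\infty\min\big\{1,\,2nKe^{-t/(2\sigma^2)}\big\}\,dt=2\sigma^2\{1+\log(2nK)\}=O(\log n). \tag{4}
$$

For $G\subseteq\mathcal A$, define

$$
s_G=\sum_{i:A_i\in G}\hat w_iX_i\varepsilon_i,\qquad H_G=\sum_{i:A_i\in G}\hat w_iX_iX_i^\top,
$$

and let $s_G^*$ be $s_G$ with $w_i^*$ in place of $\hat w_i$.

**Lemma A.1.** *Under the conditions of Theorem 3.6, for any nonrandom partition $\mathcal P$ of $\mathcal A$,*

$$
\max_{G\in\mathcal P}\|s_G\|_2=O_{\mathbb P}\big(\sqrt{pn\log n}\big).
$$

*Proof.* By Assumption 2.1,

$$
\mathbb E\{\mathbb I(A=a)\,w^*(a,X)X\varepsilon(a)\}=\mathbb E\big[\pi_a(X)\,w^*(a,X)\,X\,\mathbb E\{\varepsilon(a)\mid X\}\big]=0.
$$

The last equality follows from (2) under Assumption 3.2(i) and is immediate under Assumption 3.2(ii). Hence each $s_G^*$ is a sum of independent centered vectors.

Put $R^2=\sum_i\|X_i\|_2^2\varepsilon_i^2$, so that $R^2\le C_3pn\,m^2$. Variances add, and each $A_i$ lies in exactly one $G$. Together with (4), this gives

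$$
\mathbb E\sum_{G\in\mathcal P}\|s_G^*\|_2^2=\mathbb E\sum_{i=1}^n(w_i^*)^2\|X_i\|_2^2\varepsilon_i^2\le C_2^2\,\mathbb ER^2=O(pn\log n).
$$

By Cauchy–Schwarz, $\max_G\|s_G-s_G^*\|_2\le\|\hat w-w^*\|_2\,R$, and $\|\hat w-w^*\|_2=O_{\mathbb P}(1)$ by Assumption 3.1. Markov's inequality, applied to $\sum_G\|s_G^*\|_2^2$ and to $R^2$, completes the proof. ∎

### A.2. Proof of Theorem 3.6

Let $E$ be the event that $C_1/2\le\hat w_i\le2C_2$ for all $i$ and that the inequalities of Assumption 3.3 hold. Then $\mathbb P(E)\to1$.

On $E$, we have $H_{\mathcal G_b^*}\succeq hI$ with $h=C_1C_4N_{\min}/2$. So $\hat\zeta^{\rm or}$ is the unique minimizer of $L_n$ on $\mathcal Z^{\rm or}$. The normal equations $H_{\mathcal G_b^*}(\hat\beta_b-\beta_b^*)=s_{\mathcal G_b^*}$ give

$$
\|\hat\zeta^{\rm or}-\zeta^*\|_\infty\le\max_b\|\hat\beta_b-\beta_b^*\|_2\le\max_b\|s_{\mathcal G_b^*}\|_2/h. \tag{5}
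$$

The right side is $O_{\mathbb P}(\phi_n)$ by Lemma A.1. ∎

### A.3. Proof of Theorem 3.8

By Theorem 3.6, (3), and (4), with probability tending to one the event $E$ occurs and

$$
\|\hat\zeta^{\rm or}-\zeta^*\|_\infty\le\frac{c\lambda_n}4,\qquad \gamma:=\frac{4C_2\sqrt{C_3}\,m}{K_{\min}}<\frac{\lambda_n}2. \tag{6}
$$

Fix such a sample. Measure how far $\zeta$ splits the true groups by

$$
D(\zeta)=\sum_b\ \sum_{a,a'\in\mathcal G_b^*,\ a<a'}\|\zeta_a-\zeta_{a'}\|_1.
$$

**Step 1** (Bound $L_n$). We show that, for every $\zeta$,

$$
L_n(\zeta)-L_n(\hat\zeta^{\rm or})\ge-\gamma D(\zeta). \tag{7}
$$

Let $\bar\zeta\in\mathcal Z^{\rm or}$ be obtained by averaging $\zeta$ within each group. By the triangle inequality,

$$
\|\zeta-\bar\zeta\|_1\le\sum_b\frac1{|\mathcal G_b^*|}\sum_{a,a'\in\mathcal G_b^*}\|\zeta_a-\zeta_{a'}\|_1\le\frac{2D(\zeta)}{K_{\min}}. \tag{8}
$$

The function $\ell=\sqrt{L_n}$ is a weighted Euclidean norm of the residual vector. Changing one coordinate $\zeta_{aj}$ by $t$ moves that vector, in this norm, by

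$$
|t|\Big(\frac1{2n}\sum_{i:A_i=a}\hat w_iX_{ij}^2\Big)^{1/2}\le\sqrt{C_2C_3}\,|t|.
$$

So $\ell$ is $\sqrt{C_2C_3}$-Lipschitz for $\|\cdot\|_1$. Put $\ell_0=\ell(\hat\zeta^{\rm or})$. Both $\zeta^*$ and $\bar\zeta$ lie in $\mathcal Z^{\rm or}$, where $\ell_0$ is the minimum of $\ell$. Therefore

$$
\ell_0\le\ell(\zeta^*)\le\sqrt{C_2}\,m,\qquad
\ell_0\le\ell(\bar\zeta)\le\ell(\zeta)+\frac{2\sqrt{C_2C_3}\,D(\zeta)}{K_{\min}}.
$$

These two bounds give $\ell(\zeta)^2-\ell_0^2\ge2\ell_0\{\ell(\zeta)-\ell_0\}\ge-\gamma D(\zeta)$, which is (7).

**Step 2** (Bound $P_n$). If $a$ and $a'$ lie in different groups, Assumption 3.7 and (6) give

$$
\|\hat\zeta_a^{\rm or}-\hat\zeta_{a'}^{\rm or}\|_1\ge\|\zeta_a^*-\zeta_{a'}^*\|_\infty-2\|\hat\zeta^{\rm or}-\zeta^*\|_\infty>c\lambda_n/2.
$$

So these two treatments are not fused, and their penalty term is constant near $\hat\zeta^{\rm or}$.

If $a$ and $a'$ lie in the same group, their term vanishes at $\hat\zeta^{\rm or}$. Nearby it is at least $(\lambda_n/2)\|\zeta_a-\zeta_{a'}\|_1$, because $p_{\lambda_n}(t)/t\to\lambda_n$ as $t\downarrow0$.

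Summing over the finitely many pairs and adding (7), we find that all $\zeta$ near $\hat\zeta^{\rm or}$ satisfy

$$
Q_n(\zeta)-Q_n(\hat\zeta^{\rm or})\ge L_n(\zeta)-L_n(\hat\zeta^{\rm or})+\frac{\lambda_n}2D(\zeta)\ge\Big(\frac{\lambda_n}2-\gamma\Big)D(\zeta).
$$

If $D(\zeta)>0$, the last expression is positive by (6). If $D(\zeta)=0$, then $\zeta\in\mathcal Z^{\rm or}$, and the middle expression is positive unless $\zeta=\hat\zeta^{\rm or}$. ∎

## B. Additional Results

### B.1. Proof of Proposition 3.10

The second term of (3) served only to give (7) with $\gamma<\lambda_n/2$. It therefore suffices to prove (7) on $E$ with some $\gamma=O_{\mathbb P}(\phi_n)$.

Let $S$ be the maximum of $\|s_G\|_2$ over the true groups and the singletons. By Lemma A.1, $S/N_{\min}=O_{\mathbb P}(\phi_n)$. Put $\Delta_b=\hat\beta_b-\beta_b^*$. For $a\in\mathcal G_b^*$, the gradient of $L_n$ with respect to $\zeta_a$ at $\hat\zeta^{\rm or}$ is

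$$
g_a=\big(H_{\{a\}}\Delta_b-s_{\{a\}}\big)/n,
$$

and $\sum_{a\in\mathcal G_b^*}g_a=0$ by the normal equations. Since $0\preceq H_{\{a\}}\preceq H_{\mathcal G_b^*}$, Cauchy–Schwarz and (5) give

$$
(H_{\{a\}}\Delta_b)_j^2\le(H_{\{a\}})_{jj}\,\Delta_b^\top H_{\mathcal G_b^*}\Delta_b=(H_{\{a\}})_{jj}\,\Delta_b^\top s_{\mathcal G_b^*}\le2C_2C_3n\,S^2/h.
$$

As $N_{\min}\le n$, it follows that $\gamma:=\max_a\|g_a\|_\infty=O(S/N_{\min})=O_{\mathbb P}(\phi_n)$.

Choose one treatment $a_b$ in each group. By convexity, and because the gradients sum to zero in each group,

$$
L_n(\zeta)-L_n(\hat\zeta^{\rm or})\ge\sum_b\sum_{a\in\mathcal G_b^*}g_a^\top(\zeta_a-\hat\beta_b)=\sum_b\sum_{a\in\mathcal G_b^*}g_a^\top(\zeta_a-\zeta_{a_b})\ge-\gamma D(\zeta).
$$

This is (7). ∎

### B.2. Unbounded covariates

Theorems 3.6 and 3.8 and Proposition 3.10 remain true if Assumption 3.3(i) holds only with probability tending to one, provided that $\max_j\mathbb EX_j^2\le C_3$. Only the moment bounds in Lemma A.1 change.

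By Cauchy–Schwarz and (4), $\mathbb ER\le(C_3pn\,\mathbb Em^2)^{1/2}=O(\sqrt{pn\log n})$. Consider the independent centered vectors $\xi_i=(\mathbb I(A_i\in G)w_i^*X_i\varepsilon_i)_{G\in\mathcal P}$. With independent copies $\xi_i'$ and independent uniform signs $r_i$, the usual symmetrization argument gives

$$
\mathbb E\max_G\|s_G^*\|_2\le\mathbb E\Big\|\sum_i\xi_i\Big\|_2\le\mathbb E\Big\|\sum_ir_i(\xi_i-\xi_i')\Big\|_2\le2\,\mathbb E\Big(\sum_i\|\xi_i\|_2^2\Big)^{1/2}\le2C_2\,\mathbb ER.
$$

Markov's inequality now applies to these first moments.

### B.3. Consistency with a fixed constant

Zhu et al. (2025, Theorem 3.8) state that $\|\hat\zeta^{\rm or}-\zeta^*\|_\infty\le C\phi_n$ with probability at least $1-2Mp/n-o(1)$, for a fixed $C$. They read their sub-Gaussian assumption as covering data-dependent coefficients, and use it in the form

$$
\mathbb P\big\{|(s_{\mathcal G_b^*}^*)_j|>C_2\sqrt{C_3n}\,t\big\}\le2e^{-t^2/(2\sigma^2)}\qquad\text{for all }b,\ j,\text{ and }t>0. \tag{9}
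$$

Appendix A does not use (9). Under this reading, their statement follows from (5) for any $K$ and any $M\le n$, as we now check.

A union bound with $t=\sigma\sqrt{2\log n}$ gives $\max_b\|s_{\mathcal G_b^*}^*\|_2\le C_2\sigma\sqrt{2C_3pn\log n}$ with probability at least $1-2Mp/n$.

To handle the estimated weights, let $U_{ib}=\mathbb I(A_i\in\mathcal G_b^*)\|X_i\|_2|\varepsilon_i|$. Adding variances and integrating (9) gives $C_1^2n\,\mathbb EU_{1b}^2\le\mathbb E\|s_{\mathcal G_b^*}^*\|_2^2=O(pn)$, uniformly in $b$. Each of the $M$ sums $\sum_iU_{ib}$ therefore has mean $O(n\sqrt p)$ and variance $O(np)$. Their maximum is thus $O_{\mathbb P}(n\sqrt p+\sqrt{Mnp})=O_{\mathbb P}(n\sqrt p)$. By Assumption 3.1,

$$
\max_b\|s_{\mathcal G_b^*}-s_{\mathcal G_b^*}^*\|_2=O_{\mathbb P}(\sqrt{pn})=o_{\mathbb P}\big(\sqrt{pn\log n}\big).
$$

Hence (5) gives the stated bound with $C=4C_2\sigma\sqrt{2C_3}/(C_1C_4)$. ∎
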